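\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tL}{\tilde{L}}

\title{Federated Learning with Auto-Tuned Clients:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) trains one model by repeatedly averaging the results of local optimization on many clients. In the $\Delta$-SGD method of Kim, Toghani, Uribe and Kyrillidis, every client chooses its own random step sizes, which complicates the analysis. We give a short proof of their nonconvex convergence theorem. It follows one random client through one round and consists of three inequalities. It needs no bound on the gradients, and it removes two of the three terms in the original rate. It allows a dissimilarity constant $\rho\le 1$, where the original proof takes $\rho\le 1/4$. Two examples show that this range of $\rho$ cannot be enlarged, and that the constant in the rate must depend on the number of local steps.
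\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning (FL), $m$ clients fit a common model while their data stay where they are \citep{mcmahan}. The underlying problem is
\begin{equation}\label{eq:obj}
\min_{x\in\mathbb{R}^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),
\qquad f_i(x):=\E_{z\sim\mathcal{D}_i}[F_i(x,z)],
\end{equation}
where $\mathcal{D}_i$ is the data distribution of client $i$ and $f^\star:=\inf f$ is finite. In each of $T$ rounds, some clients take $K$ stochastic gradient steps with batch size $b$, and a server averages their endpoints.

\citet{kim} introduced $\Delta$-SGD, in which each client sets its step sizes from its own estimates of curvature. Their main result (Theorem~1 there) assumes gradient variance at most $\sigma^2$, gradient norms at most $G$, and a dissimilarity constant $\rho=\mathcal{O}(1)$. For step size parameters of order $1/(K\sqrt T)$ and large $T$, it reads
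\begin{equation}\label{eq:original}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
\le \mathcal{O}\Big(\frac{\Psi_1}{\sqrt T}\Big)
+\mathcal{O}\Big(\frac{\tL^2\Psi_2}{T}\Big)
+\mathcal{O}\Big(\frac{\tL^3\Psi_2}{T^{3/2}}\Big).
\end{equation}
Here $\Psi_1=\max\{\sigma^2/b,\ f(x_0)-f^\star\}$, $\Psi_2=\sigma^2/b+G^2$, and $\tL$ bounds the local smoothness along the run.

\textbf{A first observation as motivation.}
All clients begin a round at the same point and with the same step size $\eta_0$. On average, therefore, their first step is an exact gradient step on $f$. Their later step sizes differ, but when $\rho\le1$ no client gradient points against the global gradient. So, to first order, \textit{the first step makes progress and the later steps cannot undo it}. It remains to bound the second-order error, and for that we only need to know how far a client can travel.

\textbf{Our approach and contributions.}
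We turn this observation into a proof.
\begin{itemize}[leftmargin=*]
\item We prove \eqref{eq:original} with its first term alone, and without the bound $G$ (Theorem~\ref{thm:main}). The only quantity we have to estimate is the root-mean-square displacement of a random client. The whole proof is in Appendix~\ref{apdx:proofs}.
\item The proof treats the step sizes as the random variables they are. Under the bounds on them that the original argument takes for granted, it also gives constants independent of $K$.
\item We settle how the $\mathcal{O}$ notation in \eqref{eq:original} can be read. The statement is false if $\rho$ may be an arbitrary constant, and it is false if its constants must be independent of $K$ without further hypotheses (Section~\ref{sec:examples}). These examples play no part in the proof of the theorem.
\end{itemize}

\section{Preliminaries and Related Work}
\label{sec:prelim}

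\textbf{Background on nonconvex SGD.}
If $\nabla f$ is $L$-Lipschitz on the segment from $x$ to $x+u$, then integration along that segment gives
\begin{equation}\label{eq:descent}
f(x+u)-f(x)\le\langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2 .
\end{equation}
Taking expectations in \eqref{eq:descent} and telescoping is the usual route to a $1/\sqrt T$ rate \citep{ghadimi}, and we follow it. We borrow three other ideas. An update only needs to make a non-obtuse angle with the descent direction on average; this is the pseudogradient condition of \citet{polyak}. A cycle of small steps can be viewed as one gradient step with an error \citep{bertsekas}. An adaptive step size creates no bias if it is fixed before the batch it multiplies is drawn \citep{li,malitsky}.

\textbf{Limitations of the existing proof.}
The only earlier argument for \eqref{eq:original} that we know is that of \citet[Appendix~A.1]{kim}. It splits the error of one round into six terms and bounds them separately, two of them by means of $G$. In its last step it takes $\rho\le1/4$. It also moves the step sizes outside expectations, although they depend on the samples. Finally, it treats each step size as at most a constant times the parameter $\gamma$, and their total over a round as at least a constant times $K\gamma$. The algorithm does not guarantee such bounds uniformly in $K$. Our proof needs neither the decomposition nor these simplifications.

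\textbf{Related work on FL.}
The step size rule of $\Delta$-SGD comes from \citet{malitsky}. Bounding client drift by the gradient at the server point, rather than by $G$, is standard for deterministic step sizes \citep{scaffold,fednova}. Root-mean-square distance bounds also appear in \citet{tovmasyan}. Among recent nonconvex analyses, \citet{abc} treat partial participation under a general variance condition, and \citet{adafed} study an AdaGrad-type method; in both, the clients share one step size. \citet{mukherjee} analyze client-specific Polyak step sizes for convex losses. Unequal local steps are known to bias the limit of federated averaging \citep{fednova,localadapt}, and Proposition~\ref{prop:rho} rests on the same reweighting effect.

\section{$\Delta$-SGD and Its Step Sizes}
\label{sec:alg}

Algorithm~\ref{alg} restates the method of \citet{kim}. The symbol $\tilde\nabla f_i(x)$ stands for the average of $\nabla F_i(x,z)$ over $b$ independent samples $z\sim\mathcal{D}_i$, an unbiased estimate of $\nabla f_i(x)$.

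\begin{algorithm}[H]
\caption{$\Delta$-SGD \citep{kim}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input}: $x_0\in\mathbb{R}^d$; $\eta_0,\theta_0,\gamma>0$; participation rate $p$
\For{$t=0,\dots,T-1$}
\State draw a uniformly random set $\mathcal{S}_t$ of $pm$ clients
\State $(x_{t,0}^i,\eta_{t,0}^i,\theta_{t,0}^i)=(x_t,\eta_0,\theta_0)$ for all $i\in\mathcal{S}_t$
\For{$i\in\mathcal{S}_t$ and $k=1,\dots,K$}
\State $x_{t,k}^i=x_{t,k-1}^i-\eta_{t,k-1}^i\tilde\nabla f_i(x_{t,k-1}^i)$
\State $\eta_{t,k}^i=\min\Big\{\frac{\gamma\|x_{t,k}^i-x_{t,k-1}^i\|}{2\|\tilde\nabla f_i(x_{t,k}^i)-\tilde\nabla f_i(x_{t,k-1}^i)\|},\ \sqrt{1+\theta_{t,k-1}^i}\,\eta_{t,k-1}^i\Big\}$
\State $\theta_{t,k}^i=\eta_{t,k}^i/\eta_{t,k-1}^i$
\EndFor
\State $x_{t+1}=\frac1{|\mathcal{S}_t|}\sum_{i\in\mathcal{S}_t}x_{t,K}^i$
\EndFor
\end{algorithmic}
\end{algorithm}

Three remarks are in order. First, as in the original analysis, every occurrence of $\tilde\nabla$ uses a fresh batch. Theorem~\ref{thm:main} needs this only in line~6, so line~7 may also reuse earlier batches. Second, the fraction in line~7 is $+\infty$ when its denominator vanishes, and a step size that reaches zero stays zero until the round ends. Third, put
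\[
\varphi:=\tfrac{1+\sqrt5}2,\qquad q:=\max\{\theta_0,\varphi\},\qquad \kappa:=1+q+\dots+q^{K-1}.
\]
Since $\theta_{t,k}^i\le(1+\theta_{t,k-1}^i)^{1/2}$ and $\sqrt{1+q}\le q$, induction gives $\theta_{t,k}^i\le q$. Hence
\begin{equation}\label{eq:growth}
\eta_{t,0}^i=\eta_0,\qquad 0\le\eta_{t,k}^i\le q^k\eta_0 .
\end{equation}

\subsection{Convergence Analysis}

\textbf{Technical challenges.}
The step sizes are correlated with the client and with its past samples, so they cannot be factored out of expectations. We replace them by deterministic bounds, and only where they multiply a quantity of known sign. The dissimilarity condition below supplies that sign.

\begin{assumption}\label{assump}
There are constants $\sigma,\rho,\tL\ge0$ such that, for every client $i$ and every $x\in\mathbb{R}^d$,
\begin{align}
\E\|\nabla F_i(x,z)-\nabla f_i(x)\|^2&\le\sigma^2, &&\text{(variance)}\label{eq:var}\\
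\|\nabla f_i(x)-\nabla f(x)\|^2&\le\rho\|\nabla f(x)\|^2. &&\text{(dissimilarity)}\label{eq:dis}
\end{align}
Moreover, almost surely and for every $i$ and $t<T$, the gradient $\nabla f_i$ is $\tL$-Lipschitz on the convex hull of $x_t$, $x_{t+1}$ and the local iterates, if any, of client $i$ in round $t$.
\end{assumption}

Conditions \eqref{eq:var} and \eqref{eq:dis} are Assumptions (1a) and (1c) of \citet{kim}; we drop their gradient bound (1b). The last sentence describes their constant $\tL$, the largest local smoothness over clients and rounds. As in \eqref{eq:original}, it is a deterministic bound. Global smoothness is not required.

Write $\E_t$ for expectation given everything before round $t$, and let
\[
D_t:=\E_t\Big[\frac1{|\mathcal{S}_t|}\sum_{i\in\mathcal{S}_t}\sum_{k=0}^{K-1}\eta_{t,k}^i\Big]
\]
be the mean total step size of that round.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assump} holds with $\rho\le1$, and run Algorithm~\ref{alg}.
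\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all $\gamma,\theta_0>0$, if $50\kappa^2\tL\eta_0\le1$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
\le\frac{2(f(x_0)-f^\star)}{\eta_0T}+8\kappa^2\eta_0\,\frac{\tL\sigma^2}{b}.
\]
In particular, for $\eta_0=\Theta(\frac1{K\sqrt T})$ and $T$ sufficiently large, the left side is $\mathcal{O}(\Psi_1/\sqrt T)$.
\item Suppose that $\rho\le1/4$ and that, for some constants $c,C>0$, almost surely $\eta_{t,k}^i\le C\gamma$ and $D_t\ge cK\gamma$ throughout the run. If $100C^2\tL K\gamma\le c$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
\le\frac{4(f(x_0)-f^\star)}{cK\gamma T}+\frac{16C^2K\gamma}{c}\,\frac{\tL\sigma^2}{b}.
\]
For $\gamma=\Theta(\frac1{K\sqrt T})$ this is $\mathcal{O}(\Psi_1/\sqrt T)$, with no dependence on $K$ beyond that of $c$ and $C$.
\end{enumerate}
\end{theorem}

Part (i) implies \eqref{eq:original}, whose last two terms are nonnegative. Part (ii) records what the step size bounds used in the original argument would add. As in that argument, the $\mathcal{O}$ in the leading term absorbs one factor $\tL$ in front of $\sigma^2/b$.

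\citet{kim} write the parameter choice as $\gamma=\mathcal{O}(\frac1{K\sqrt T})$ and $\eta_0=\mathcal{O}(\gamma)$. This has to be read as an exact order, since by \eqref{eq:growth} the iterates stop moving as $\eta_0\to0$. Part (i) shows that only the condition on $\eta_0$ matters.

\section{Counterexamples: Setup and Results}
\label{sec:examples}

Theorem~\ref{thm:main}(i) asks for $\rho\le1$, and its constant is exponential in $K$. We show that no proof of \eqref{eq:original} can avoid either feature. The verifications are in Appendix~\ref{apdx:examples}.

\textbf{Setup.}
Both examples have $d=1$, $m=2$, $p=1/2$, $b=1$, $\theta_0=\varphi$ and $\eta_0=\gamma=1/(K\sqrt T)$. The losses and the starting point do not depend on $T$. Each $f_i$ is globally smooth and has a bounded gradient, and $f$ attains its minimum. Thus all the assumptions of \citet{kim} hold.

\textbf{Changing the dissimilarity.}
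When $\rho>1$, a client may push uphill, and the step size rule may give that client the larger steps.

\begin{proposition}\label{prop:rho}
For every $\rho>1$ and $K\ge6(\sqrt\rho+1)/(\sqrt\rho-1)$, there is an instance with dissimilarity constant $\rho$ such that $\frac1T\sum_{t<T}\E|f'(x_t)|^2\ge3/4$ for all large $T$.
\end{proposition}

So ``$\rho=\mathcal{O}(1)$'' must mean that $\rho$ is below an absolute threshold, as it does in the original proof. The best threshold valid for all $K$ is $1$.

\textbf{Changing the number of local steps.}
The geometric growth permitted by \eqref{eq:growth} does occur, even with identical clients.

\begin{proposition}\label{prop:K}
There is a single instance with $\rho=0$ and $G=\tL=1$ such that, for every $K$,
\[
\liminf_{T\to\infty}\ \sqrt T\cdot\frac1T\sum_{t=0}^{T-1}\E|f'(x_t)|^2\ \ge\ \frac{1.3^{K-1}}{3K}.
\]
\end{proposition}

The last two terms of \eqref{eq:original} contribute nothing to this limit. Hence the constant in its first term must grow exponentially with $K$, unless one adds hypotheses such as those of Theorem~\ref{thm:main}(ii). We have not optimized the base of the exponential.

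\section{Conclusion}

The nonconvex guarantee for $\Delta$-SGD follows from a common first step, client gradients that never oppose the global one, and a cap on the growth of the step sizes. The curvature estimate in line~7 is not used. Consequently the guarantee does not explain the practical gains from adaptivity reported by \citet{kim}, and a bound that does would be of interest.

\begin{thebibliography}{99}

\bibitem[Bertsekas and Tsitsiklis(2000)]{bertsekas}
D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \textit{SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \textit{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Karimireddy et~al.(2020)]{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \textit{ICML}, 2020.

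\bibitem[Kim et~al.(2024)]{kim}
J.~L. Kim, M.~T. Toghani, C.~A. Uribe, and A.~Kyrillidis. Adaptive federated learning with auto-tuned clients. In \textit{ICLR}, 2024. arXiv:2306.11201.

\bibitem[Li and Orabona(2019)]{li}
X.~Li and F.~Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. In \textit{AISTATS}, 2019.

\bibitem[Malitsky and Mishchenko(2020)]{malitsky}
Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. In \textit{ICML}, 2020. arXiv:1910.09529.

\bibitem[McMahan et~al.(2017)]{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \textit{AISTATS}, 2017.

\bibitem[Mukherjee et~al.(2024)]{mukherjee}
S.~Mukherjee, N.~Loizou, and S.~U. Stich. Locally adaptive federated learning. \textit{Transactions on Machine Learning Research}, 2024. arXiv:2307.06306.

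\bibitem[Polyak and Tsypkin(1973)]{polyak}
B.~T. Polyak and Ya.~Z. Tsypkin. Pseudogradient adaptation and training algorithms. \textit{Automation and Remote Control}, 34, 1973.

\bibitem[Tovmasyan et~al.(2026)]{tovmasyan}
Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

\bibitem[Wang et~al.(2020)]{fednova}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In \textit{NeurIPS}, 2020.

\bibitem[Wang et~al.(2021)]{localadapt}
J.~Wang, Z.~Xu, Z.~Garrett, Z.~Charles, L.~Liu, and G.~Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

\bibitem[Wang et~al.(2026a)]{adafed}
Zimeng Wang, A.~Dadras, and A.~Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716, 2026.

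\bibitem[Wang et~al.(2026b)]{abc}
Ziming Wang, K.~Huang, K.~H. Johansson, and S.~Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

\end{thebibliography}

\appendix

\section*{Supplementary Materials}

Appendix~\ref{apdx:proofs} proves Theorem~\ref{thm:main}. Appendix~\ref{apdx:examples}, which is independent of it, verifies the two examples.

\section{Missing Proofs}
\label{apdx:proofs}

Both parts of the theorem follow from one estimate for a single round.

\begin{lemma}\label{lem:round}
Suppose that Assumption~\ref{assump} holds with $\rho\le1$. Let $a_0,\dots,a_{K-1}$ and $h>0$ be numbers such that, almost surely, $\eta_{t,k}^i\le a_k$ and $h\le\max\{\eta_0,(1-\sqrt\rho)D_t\}$. Put $H=\sum_ka_k$. If $50\tL H^2\le h$, then
\[
\E_tf(x_{t+1})\le f(x_t)-\frac h2\|\nabla f(x_t)\|^2+4\tL H^2\frac{\sigma^2}b .
\]
\end{lemma}

\begin{proof}
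Write $x=x_t$, $g=\nabla f(x)$ and $s=\sigma/\sqrt b$. Choose $i$ uniformly from $\mathcal{S}_t$, independently of the batches, and include this choice in $\E_t$. Then $i$ is uniform among all $m$ clients. Together with \eqref{eq:dis}, this gives
\begin{equation}\label{eq:client}
\E_t\nabla f_i(x)=g,\qquad \|\nabla f_i(x)\|\le2\|g\|,\qquad
\langle g,\nabla f_i(x)\rangle\ge(1-\sqrt\rho)\|g\|^2\ge0 .
\end{equation}
With $u_k=x_{t,k}^i-x$ and $\eta_k=\eta_{t,k}^i$, line~6 reads
\[
u_0=0,\qquad u_{k+1}=u_k-\eta_k\big(\nabla f_i(x+u_k)+\xi_k\big),
\]
where $\xi_k$ is the noise of a fresh batch. Given $i$, $u_k$ and $\eta_k$, it has mean zero and, by \eqref{eq:var}, second moment at most $s^2$.

\textit{Displacement.} Let $r_k=(\E_t\|u_k\|^2)^{1/2}$ and $R=\max_{k\le K}r_k$. Since $\|\nabla f_i(x+u_j)\|\le2\|g\|+\tL\|u_j\|$, the triangle inequality in $L^2$ gives $r_k\le\sum_{j<k}a_j(2\|g\|+\tL r_j+s)$. So $R$ is finite and $R\le H(2\|g\|+\tL R+s)$. As $50\tL H^2\le h\le H$, we have $\tL H\le1/2$, and therefore
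\begin{equation}\label{eq:one}
R\le H(4\|g\|+2s).
\end{equation}

\textit{Progress.} Each $\eta_k\xi_k$ has mean zero, and $\|\nabla f_i(x+u_k)-\nabla f_i(x)\|\le\tL\|u_k\|$. Thus
\begin{equation}\label{eq:two}
\E_t\langle g,u_K\rangle
\le-\sum_{k<K}\E_t\big[\eta_k\langle g,\nabla f_i(x)\rangle\big]+\tL H\|g\|R
\le-h\|g\|^2+\tL H\|g\|R .
\end{equation}
The second inequality follows from \eqref{eq:client}: all summands are nonnegative, the first equals $\eta_0\|g\|^2$, and their sum is at least $(1-\sqrt\rho)D_t\|g\|^2$.

\textit{Averaging.} Apply \eqref{eq:descent} with $u=x_{t+1}-x$, which is the average of $u_K$ over $i\in\mathcal{S}_t$. The right side of \eqref{eq:descent} is convex in $u$. Jensen's inequality, \eqref{eq:two} and \eqref{eq:one} give in turn
\begin{equation}\label{eq:three}
\begin{aligned}
\E_tf(x_{t+1})-f(x)
&\le\E_t\langle g,u_K\rangle+\tfrac{\tL}2R^2\\
&\le-h\|g\|^2+\tfrac{\tL}2\big(H\|g\|+R\big)^2
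\le-h\|g\|^2+\tfrac{\tL H^2}2\big(5\|g\|+2s\big)^2 .
\end{aligned}
\end{equation}
The last term is at most $\tL H^2(25\|g\|^2+4s^2)\le\frac h2\|g\|^2+4\tL H^2s^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take expectations in Lemma~\ref{lem:round}, sum over $t<T$, and use $f(x_T)\ge f^\star$:
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-f^\star)}{hT}+\frac{8H^2}{h}\,\frac{\tL\sigma^2}b .
\]
For (i), take $h=\eta_0$ and $a_k=q^k\eta_0$, as \eqref{eq:growth} allows; then $H=\kappa\eta_0$. For (ii), take $h=cK\gamma/2$ and $a_k=C\gamma$; then $H=CK\gamma$. In each case the stated smallness condition is exactly $50\tL H^2\le h$.
\end{proof}

\section{Verification of the Counterexamples}
\label{apdx:examples}

In the setup of Section~\ref{sec:examples}, one client is active per round. We write $y_k$ and $\eta_k$ for its iterates and step sizes. By \eqref{eq:growth}, $\eta_k\le a_k:=\varphi^k\gamma$. We put $H=\sum_{k<K}a_k=\kappa/(K\sqrt T)$, which tends to zero as $T\to\infty$ with $K$ fixed. Since $\sqrt{1+\varphi}=\varphi$, we have $\eta_k=a_k$ whenever the first $k$ denominators in line~7 all vanish.

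\subsection{Proof of Proposition~\ref{prop:rho}}

\begin{proof}
Let $r=\sqrt\rho$. Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise. With $z$ a uniform random sign, set
\[
F_1(x,z)=(1+r)f(x)+zx,\qquad F_2(x,z)=(1-r)f(x).
\]
The average loss is $f$, and the assumptions hold with $\sigma=1$ and $G=\tL=1+r$. Within a round, a client moves by at most $B:=(2+r)H$. The number $M:=B\sqrt T$ does not depend on $T$, and we start at $x_0=2+2M$.

First consider the \textit{linear run}, in which $f$ is replaced by $x-1/2$ on the whole line. Its increments $x_{t+1}-x_t$ are i.i.d.\ and bounded by $B$. We claim that their mean is nonnegative for large $T$.

For client~2 every denominator vanishes, so it moves right by $(r-1)H\ge(r-1)K\gamma\ge6(r+1)\gamma$.

For client~1, the two signs drawn in line~7 agree in each of the first $k$ updates with probability $2^{-k}$. If they disagree in some update $j\le k$, then $\eta_j\le(2+r)\gamma a_{j-1}/4$, and so $\eta_k\le\varphi^{k-j}\eta_j\le(2+r)\gamma a_k$. Because $\sum_{k\ge0}(\varphi/2)^k<5.3$, for large $T$ we get
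\[
\sum_{k<K}\E\eta_k\le\gamma\sum_{k<K}(\varphi/2)^k+(2+r)\gamma H\le6\gamma .
\]
Thus client~1 moves left by at most $6(r+1)\gamma$ in expectation, which proves the claim.

Kolmogorov's maximal inequality, applied to the centered increments, now gives
\[
\Pr\Big(\min_{t\le T}x_t<2\Big)\le\frac{TB^2}{(2M)^2}=\frac14 .
\]
Outside this event, and once $B\le1$, all local iterates of the linear run lie in $[1,\infty)$. The true run with the same samples then coincides with it, and $f'(x_t)=1$ for all $t\le T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:K}}

\begin{proof}
On both clients, let the sample loss be $2x$ with probability $0.9$, and $-10\cos x-18x$ with probability $0.1$. Then $f(x)=-\cos x$, and every sample gradient has absolute value in $[2,28]$. Start at $x_0=0$.

The denominator in line~7 vanishes whenever both of its samples are of the first kind. Hence
\[
\E\eta_{K-1}^2\ge V:=0.81^{K-1}a_{K-1}^2 .
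\]
Let $W=(f')^2=\sin^2$. Then $W'f'\le2W$, $W''=2-4W$ and $|W'''|\le4$. The step $\delta=y_k-y_{k+1}$ satisfies $2\eta_k\le|\delta|\le28a_k$. For large $T$ we therefore have $\frac23|\delta|\le\frac14$ and $2\delta^2\le a_k$, and Taylor's theorem gives
\begin{align*}
W(y_{k+1})&\ge W(y_k)-W'(y_k)\delta+(1-2W(y_k))\delta^2-\tfrac23|\delta|^3\\
&\ge(1-a_k)W(y_k)-W'(y_k)\delta+3\eta_k^2 .
\end{align*}
The conditional mean of $\delta$ is $\eta_kf'(y_k)$, so $\E W(y_{k+1})\ge(1-3a_k)\E W(y_k)+3\E\eta_k^2$. Chain these inequalities over a round, keeping only the last of the terms $3\E\eta_k^2$. For $w_t=\E W(x_t)$ and $3H\le1$, this yields
\[
w_{t+1}\ge(1-3H)w_t+3V,\qquad\text{hence}\qquad w_t\ge\frac VH\big(1-(1-3H)^t\big).
\]
Averaging gives $\frac1T\sum_{t<T}w_t\ge\frac VH\big(1-\frac1{3HT}\big)$, where $HT\to\infty$. Finally, $H\le3a_{K-1}$ and $0.81\varphi>1.3$, so $V/H\ge1.3^{K-1}/(3K\sqrt T)$.
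\end{proof}

\end{document}
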